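# Semiparametrically Efficient Camera Motion Estimation with Noise in Both Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the relative pose of two calibrated cameras from $m$ point correspondences at a fixed Gaussian noise level. For a noise-free first image, Zeng et al. proposed a linear-time two-step estimator and asserted that it matches maximum likelihood (ML) and attains the Cramér–Rao bound (CRB). We allow noise in both images, with a known variance ratio, an unknown noise level and an unknown scene distribution. We determine the semiparametric efficiency bound for this problem and attain it in $O(m)$ time. The key step is to prove that one explicit family of noise-corrected epipolar constraints spans all unbiased estimating functions. For a noise-free first image, we also correct the earlier assertion: ML does not attain the CRB, and our estimator has a strictly smaller asymptotic mean squared error than ML. The CRB is attainable exactly when the first image is noise-free and each of its viewing rays carries a single depth. In that case our estimator attains it.

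## 1 Introduction

Camera motion estimation recovers a rotation $\mathbf R$ and a translation direction $\mathbf t$ from matched points $(\mathbf y_i,\mathbf z_i)$, $i=1,\dots,m$, in two images. Without noise, their homogeneous coordinates satisfy
$$\mathbf z_i^{h\top}\mathbf E\,\mathbf y_i^h=0,\qquad \mathbf E=\mathbf t^\wedge\mathbf R. \tag{1}$$
Feature matchers can return thousands of correspondences, but more matches do not make any one of them more precise. It is therefore natural to fix the noise level and let $m$ grow.

Zeng et al. [1] study this regime when only $\mathbf z_i$ is noisy. They remove the bias of the eight-point method and take one Gauss–Newton (GN) step on the reprojection error. Their main theorem [1, Theorem 3] states that the result is within $o_p(m^{-1/2})$ of ML, from which they infer that it attains the CRB.

Two difficulties remain. First, both images are usually noisy. The constraint (1) is then in general curved in the noisy variables, and minimizing the reprojection error leaves a bias that more points do not remove [2], [3]. Second, each correspondence brings an unknown depth, so the classical optimality of ML does not apply even with one noisy image [4].

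In this paper we refine the pose with moment equations that are exactly unbiased for every scene. Our contributions are as follows.

(i) We identify the semiparametric efficiency bound $\mathbf V$ at every noise level, with one or two noisy images (Theorem 2). The scene may be a volume, a union of surfaces or a finite set.

(ii) We construct an $O(m)$-time estimator whose mean squared error (MSE) satisfies $m\,\mathrm{MSE}\to\operatorname{tr}\mathbf V$ (Theorem 3, the main result).

(iii) We determine exactly when $\mathbf V$ equals the CRB (Theorem 4).

(iv) In the model of [1], we show that our estimator is strictly better than ML. Under mild nondegeneracy conditions it is also strictly better than the estimator of [1], and the equivalence asserted in [1, Theorem 3] fails (Theorem 5).

Sections 2 and 3 contain related work and preliminaries, and Section 4 sets up the model. Sections 5 and 6 develop the two steps of the estimator. Section 7 compares it with ML and the CRB, and Section 8 concludes. The longer proofs are in the appendices.

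## 2 Related Work

Much of the accuracy theory for geometric fitting lets the noise tend to zero. Kanatani [5] derived the CRB for this setting, and ML attains it to leading order in the noise. Bias corrections [3], [6] and projected scores [7] reduce higher-order errors.

At a fixed noise level, Kukush, Markovsky and Van Huffel [8] obtained a consistent fundamental matrix by correcting moments, with both images noisy and unknown variance. Our first step adapts their method and that of [1]. Corrected moments also give root-$m$ estimators of the equations of an algebraic set [9]. Neither [8] nor [9] claims efficiency. The two-step scheme of [1] has also been used for differential pose estimation [10].

For *linear* errors-in-variables models, the excess variance of ML is classical [2] and efficient procedures are known [11], [12]. Okatani and Deguchi [13] brought this viewpoint to linear relations in vision. Our explicit formulas for one noisy image are the epipolar versions of those results. They rely on a sufficient statistic for the latent point, a reduction that is unavailable for a curved constraint. For nonlinear models, Tsiatis and Ma [14] construct estimators that are efficient when a working model of the latent distribution is correct. Bonhomme [15] obtains moment restrictions by projecting out the latent distribution.

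A growing family of moment conditions gives efficiency if it satisfies a spanning condition [16], and ridge regularization of the weight matrix goes back to [17]. Leading-order efficiency of moment methods at low signal-to-noise ratio is studied in [18]. Our main technical task is to prove the spanning condition for the epipolar constraint. We use the Bargmann transform [19] to turn it into an approximation problem of the type studied by Newman and Shapiro [20], with a mixture of Gaussian weights. To our knowledge, no earlier estimator has been shown to attain the efficiency bound for two noisy perspective views and an unknown scene.

## 3 Preliminaries

### 3.1 Notations

We write $\mathbf w=(\mathbf y,\mathbf z)\in\mathbb R^4$, $\mathbf y^h=(\mathbf y,1)$, and $q_{\mathbf M}(\mathbf w)=\mathbf z^{h\top}\mathbf M\mathbf y^h$ for a $3\times3$ matrix $\mathbf M$. A superscript $o$ marks true or noise-free values, and $q=q_{\mathbf E^o}$. The sample average is $\mathbb E_m$, and $\succeq$ is the positive-semidefinite order. Constants $c,C>0$ may change from line to line.

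### 3.2 Preliminaries in semiparametric statistics

Consider paths $(P_{\varepsilon,g})_{\varepsilon\ge0}$ starting at a law $P$ and differentiable in quadratic mean, whose scores $g$ form a convex cone $\mathcal T$. Suppose that a Euclidean parameter $\chi$ has derivative $\mathbb E[\boldsymbol\varphi g]$ along each path, where the components of $\boldsymbol\varphi$ lie in the closed linear span of $\mathcal T$. An estimator $\hat\chi$ is *regular* if $\sqrt m(\hat\chi-\chi(P_{1/\sqrt m,g}))$ has a limit law under $P_{1/\sqrt m,g}$ that does not depend on $g$.

We use three facts [21, Theorems 25.20 and 25.21, Lemma 25.23].

- **(F1)** The limit law of a regular estimator is $\mathcal N(0,\mathbb E\boldsymbol\varphi\boldsymbol\varphi^\top)$ convolved with another law.
- **(F2)** The local asymptotic minimax risk of any estimator satisfies
$$\sup_{I\subset\mathcal T\text{ finite}}\liminf_m\max_{g\in I}\;m\,\mathbb E_{P_{1/\sqrt m,g}}\|\hat\chi-\chi(P_{1/\sqrt m,g})\|^2\ge\mathbb E\|\boldsymbol\varphi\|^2.$$
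- **(F3)** If $\hat\chi-\chi(P)=\mathbb E_m\boldsymbol\varphi+o_p(m^{-1/2})$, then $\hat\chi$ is regular.

### 3.3 Poses and essential matrices

A pose is $\theta=(\mathbf R,\mathbf t)\in\mathrm{SO}(3)\times S^2$. The matrices $\mathbf t^\wedge\mathbf R$, where $\mathbf t^\wedge\mathbf x=\mathbf t\times\mathbf x$, form a compact five-dimensional manifold $\mathcal M$ covered by the pose space. The pair $\pm\mathbf E$ comes from the four poses $(\mathbf R,\pm\mathbf t)$ and $((2\mathbf t\mathbf t^\top-\mathbf I)\mathbf R,\pm\mathbf t)$ [22].

We append the noise variance $\tau$ and put $\eta=(\theta,\tau)$. For $\mathbf h=(\boldsymbol\omega,\mathbf v,h_\tau)\in\mathbb R^3\times\mathbb R^2\times\mathbb R$, let
$$\eta\oplus\mathbf h=\Big(\mathbf R\exp(\boldsymbol\omega^\wedge/\sqrt2),\ \frac{\mathbf t+\mathbf T\mathbf v}{\|\mathbf t+\mathbf T\mathbf v\|},\ \tau+h_\tau\Big),$$
where the columns of $\mathbf T$ are an orthonormal basis of $\mathbf t^\perp$. Derivatives in $\eta$ refer to these coordinates, and a subscript $\theta$ selects the first five. The derivative $\mathbf G\in\mathbb R^{12\times5}$ of $\chi=(\operatorname{vec}\mathbf R,\mathbf t)$ at the truth has orthonormal columns. We set
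$$\mathrm{MSE}=\mathbb E\big[\|\hat{\mathbf R}-\mathbf R^o\|_F^2+\|\hat{\mathbf t}-\mathbf t^o\|^2\big].$$

## 4 Problem Formulation with Two Noisy Images

We assume that the camera centers are distinct and take their distance as the unit of length. The *baseline* is the line through them. A point $\mathbf x$ in the first camera frame has the image pair $\pi_\theta(\mathbf x)=(\mathbf y,\mathbf z)$ given by
$$d_1\mathbf y^h=\mathbf x,\qquad d_2\mathbf z^h=\mathbf R\mathbf x+\mathbf t. \tag{2}$$
Let $\mathcal U$ be the open set on which both depths $d_1,d_2$ are positive at the true pose. We observe
$$\mathbf w_i=\mathbf w_i^o+\boldsymbol\epsilon_i,\qquad \mathbf w_i^o=\pi_{\theta^o}(\mathbf x_i).$$

**Assumption 1.** The points $\mathbf x_i$ are i.i.d. from an unknown law $\mu$ with compact support in $\mathcal U$.

**Assumption 2.** (a) No ruled quadric, that is, no quadric of $\mathbb P^3$ containing a line, contains both camera centers and the support of $\mu$. (b) The baseline has $\mu$-measure zero.

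**Assumption 3.** The noises are i.i.d. $\mathcal N(0,\tau^o\boldsymbol\Lambda)$ and independent of the points, where $\boldsymbol\Lambda=\operatorname{diag}(\lambda,\lambda,1,1)$. The variance $\tau^o>0$ is unknown, and the ratio $\lambda\ge0$ is known.

These assumptions hold throughout, except that Theorem 3(b) treats deterministic points. Assumption 2(a) is the identifiability condition of [1]. The noise model of [1] is $\lambda=0$, and two equally noisy images give $\lambda=1$. We denote the law of $\mathbf w_i$ by $P_{\eta,\mu}$ and put $P=P_{\eta^o,\mu}$.

**Lemma 1.** Let $\mathcal K=\{\mathbf M:q_{\mathbf M}(\mathbf w^o)=0\text{ a.s.}\}$, and let $(\mathbf R,\mathbf t)$ be the true pose.

(a) If $\mathbf M\in\mathcal K$ and either $\det\mathbf M=0$ or $\mathbf t^\top\mathbf M\mathbf R^\top\mathbf t=0$, then $\mathbf M$ is a multiple of $\mathbf E^o$. In particular, $\dim\mathcal K\le2$.

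(b) The derivative $\dot{\mathbf E}$ of $\mathbf E$ in a nonzero pose direction is not in $\mathcal K$.

(c) At points of $\mathcal U$ off the baseline, $\nabla_{\mathbf z}q(\mathbf w^o)\ne0$, and $\mathbf w^o$ determines $\mathbf x$.

*Proof.* (a) The polynomial $(\mathbf R\mathbf x+\mathbf t)^\top\mathbf M\mathbf x$ vanishes on the support and at both centers. It also vanishes on $\ker\mathbf M$ in the first case, and on the baseline $\mathbb R\,\mathbf R^\top\mathbf t$ in the second. By Assumption 2(a), it is identically zero. Hence $\mathbf R^\top\mathbf M$ is skew-symmetric and $\mathbf t^\top\mathbf M=0$, which gives $\mathbf M\propto\mathbf E^o$.

(b) Write $\dot{\mathbf E}=(\dot{\mathbf t}^\wedge+\mathbf t^\wedge\mathbf a^\wedge)\mathbf R$, where $\dot{\mathbf t}\perp\mathbf t$ and $\dot{\mathbf R}=\mathbf a^\wedge\mathbf R$. Then $\mathbf t^\top\dot{\mathbf E}\mathbf R^\top\mathbf t=0$. Also $\dot{\mathbf E}\perp\mathbf E^o$, because $\|\mathbf E\|_F$ is constant. So $\dot{\mathbf E}\in\mathcal K$ would force $\dot{\mathbf E}=0$. Multiplying by $\mathbf t^\top$ then gives $\dot{\mathbf t}=0$, and $\mathbf t^\wedge\mathbf a^\wedge=0$ gives $\mathbf a=0$.

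(c) Off the baseline, $\mathbf t$ and $\mathbf R\mathbf y^{oh}$ are independent, so (2) determines the depths. The vector $\mathbf E^o\mathbf y^{oh}$ is nonzero and orthogonal to $\mathbf z^{oh}$, so its first two entries cannot both vanish. ∎

## 5 Consistent Estimator Design

### 5.1 Noise variance estimation

On polynomials, define $\mathcal B_\tau=\exp(-\tfrac\tau2\Delta_\Lambda)$, where $\Delta_\Lambda=\lambda\Delta_{\mathbf y}+\Delta_{\mathbf z}$. This operator inverts Gaussian smoothing, so $\mathbb E[\mathcal B_{\tau^o}p(\mathbf w)\mid\mathbf x]=p(\mathbf w^o)$. With $\mathbf I_0=\operatorname{diag}(1,1,0)$, the corrected eight-point matrix is
$$\hat{\mathbf Q}(\tau)=\mathbb E_m\big[(\mathbf y^h\mathbf y^{h\top}-\lambda\tau\mathbf I_0)\otimes(\mathbf z^h\mathbf z^{h\top}-\tau\mathbf I_0)\big].$$
Let $\hat\tau_0$ be the smallest nonnegative root of $\det\hat{\mathbf Q}(\tau)$, and put $\hat{\mathbf Q}=\hat{\mathbf Q}(\hat\tau_0)$.

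### 5.2 Recovery of the pose

We identify matrices with their vectorizations. Assumption 2 allows $\dim\mathcal K=2$, so one eigenvector may not suffice. Let $\mathbf v_1,\mathbf v_2$ be orthonormal eigenvectors of $\hat{\mathbf Q}$ for its two smallest eigenvalues. The candidates are $\mathbf v_1$ and the singular matrices in $\operatorname{span}(\mathbf v_1,\mathbf v_2)$, up to scale. The latter come from a cubic, as in the seven-point method, and are omitted if the cubic vanishes identically.

Scale each candidate to norm $\sqrt2$ and project it onto $\mathcal M$ by the SVD. Keep the projection $\hat{\mathbf e}$ with the least cost $\hat{\mathbf e}^\top\hat{\mathbf Q}\hat{\mathbf e}$.

To choose among its four poses, we use sign tests in the spirit of [23]. Let
$$p_1=(\mathbf t\times\mathbf z^h)^\top(\mathbf t\times\mathbf R\mathbf y^h),\qquad p_2=(\mathbf t\times\mathbf z^h)^\top(\mathbf z^h\times\mathbf R\mathbf y^h).$$
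Take the pose $\hat\theta_0$ for which both $\mathbb E_m\mathcal B_{\hat\tau_0}p_j$ are positive, and put $\hat\eta_0=(\hat\theta_0,\hat\tau_0)$. Here and below, a fixed default value is returned if a step is undefined.

**Theorem 1.** Let $\delta=\max_{|\alpha|\le4}|\mathbb E_m\mathbf w^\alpha-\mathbb E\mathbf w^\alpha|$. There are constants $\delta_0,C>0$ such that $\delta\le\delta_0$ implies $\hat\eta_0=\eta^o\oplus\mathbf u$ with $\|\mathbf u\|\le C\delta$. In particular, $\hat\eta_0$ is $\sqrt m$-consistent.

The proof is in Appendix A. It does not use Assumption 2(b).

## 6 Gauss–Newton Refinement with Unbiased Epipolar Constraints

### 6.1 Elimination of the scene points

Replace each variable $w_j$ of $q_{\mathbf E}$ by the operator $w_j-\tau\Lambda_{jj}\partial_j$. These operators commute, and the result is
$$\mathcal D_\eta f=q_{\mathbf E}f-\tau\,\nabla q_{\mathbf E}^\top\boldsymbol\Lambda\nabla f+\lambda\tau^2\sum_{a,b=1}^2E_{ab}\,\partial_{z_a}\partial_{y_b}f. \tag{3}$$
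For a polynomial $f$, let $\bar f(\mathbf a)=\mathbb Ef(\mathbf a+\boldsymbol\epsilon)$ with $\boldsymbol\epsilon\sim\mathcal N(0,\tau\boldsymbol\Lambda)$. The map $f\mapsto\bar f$ is a bijection of the polynomials. By Gaussian integration by parts, it turns $w_j-\tau\Lambda_{jj}\partial_j$ into multiplication by $a_j$. Therefore
$$\mathbb E[\mathcal D_\eta f(\mathbf a+\boldsymbol\epsilon)]=q_{\mathbf E}(\mathbf a)\bar f(\mathbf a). \tag{4}$$

Write $\mathcal D=\mathcal D_{\eta^o}$. By (1) and (4), $\mathcal Df$ has mean zero wherever the scene point is. Define
$$\mathcal H=\text{the closure in }L^2(P)\text{ of }\{\mathcal Df: f\text{ a polynomial}\}.$$

Let $\mathcal S$ be the set of laws $\nu$ with compact support in $\mathcal U$. When $\lambda=0$, we also require the law of $\mathbf y^o$ under $\nu$ to have a bounded density with respect to its law under $\mu$. For $\nu\in\mathcal S$, the ratio $L_\nu=dP_{\eta^o,\nu}/dP$ is at most $Ce^{C\|\mathbf w\|}$, so it lies in $L^2(P)$.

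**Lemma 2 (completeness).** A function $\psi\in L^2(P)$ belongs to $\mathcal H$ if and only if $\mathbb E[\psi L_\nu]=0$ for all $\nu\in\mathcal S$.

The proof is in Appendix B. The lemma says that the constraints (3) exhaust the estimating functions that are unbiased for every scene.

### 6.2 The efficiency bound

Let $\mathbf s\in\mathbb R^6$ be the score of $\eta\mapsto P_{\eta,\mu}$ at $\eta^o$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. Put
$$\mathbf J=\mathbb E[(\Pi\mathbf s)(\Pi\mathbf s)^\top],\qquad\boldsymbol\varphi=\mathbf J^{-1}\Pi\mathbf s,\qquad\mathbf V=(\mathbf J^{-1})_{\theta\theta}.$$
Regularity and local minimax risk refer to the paths
$$\varepsilon\mapsto P_{\eta^o\oplus\varepsilon\mathbf h,\ (1-c\varepsilon)\mu+c\varepsilon\nu},\qquad\mathbf h\in\mathbb R^6,\ c\ge0,\ \nu\in\mathcal S. \tag{5}$$

**Theorem 2.** The matrix $\mathbf J$ is positive definite. Every regular pose estimator satisfies $\liminf m\,\mathrm{MSE}\ge\operatorname{tr}\mathbf V$, and its limit law has $\mathcal N(0,\mathbf G\mathbf V\mathbf G^\top)$ as a convolution factor. Every pose estimator, regular or not, has local asymptotic minimax risk at least $\operatorname{tr}\mathbf V$.

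The proof is in Appendix C.

### 6.3 One step attains the bound

Choose a degree $k=k_m\to\infty$ and a ridge parameter $\kappa=\kappa_m\downarrow0$ with
$$k\log\log m=o(\log m),\qquad\log(1/\kappa)=o(\log m). \tag{6}$$
For example, $k=\lceil\sqrt{\log m}\rceil$ and $\kappa=1/k$ work for every scene. Let $\boldsymbol\psi_\eta=(\mathcal D_\eta\mathbf w^\alpha)_{|\alpha|\le k}$.

The refinement needs the sample moments of degree at most $2k+4$. Computing them directly costs $O(mk^4)$, and the following approximation makes the cost linear. Cover $[-\log m,\log m]^4$ by a grid of cells of side $m^{-1/5}$. Define $\tilde{\mathbb E}_mp$ like $\mathbb E_mp$, but replace $p$ on each cell by its second-order Taylor polynomial at the cell center, and by zero outside the grid. This requires only 15 running sums per cell.

Evaluate the following at $\eta=\hat\eta_0$:
$$\hat{\mathbf r}=\tilde{\mathbb E}_m\boldsymbol\psi_\eta,\qquad\hat{\boldsymbol\Gamma}=\tilde{\mathbb E}_m\partial_\eta\boldsymbol\psi_\eta,\qquad\hat{\mathbf W}=(\tilde{\mathbb E}_m\boldsymbol\psi_\eta\boldsymbol\psi_\eta^\top+\kappa\mathbf I)^{-1}. \tag{7}$$
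The final estimate is the weighted GN update
$$\hat\eta=\hat\eta_0\oplus\big(-(\hat{\boldsymbol\Gamma}^\top\hat{\mathbf W}\hat{\boldsymbol\Gamma})^{-1}\hat{\boldsymbol\Gamma}^\top\hat{\mathbf W}\hat{\mathbf r}\big). \tag{8}$$

**Theorem 3 (main result).** Fix any $\lambda\ge0$ and $\tau^o>0$.

(a) The estimator (8) satisfies $\sqrt m(\hat\chi-\chi^o-\mathbf G\,\mathbb E_m\boldsymbol\varphi_\theta)\to0$ in mean square. It is therefore regular, its limit law is $\mathcal N(0,\mathbf G\mathbf V\mathbf G^\top)$, and
$$\lim_{m\to\infty}m\,\mathrm{MSE}=\operatorname{tr}\mathbf V.$$

(b) Suppose instead that the points are deterministic, lie in a fixed compact subset of $\mathcal U$, and have empirical laws converging weakly to $\mu$. Then $\limsup m\,\mathrm{MSE}\le\operatorname{tr}\mathbf V$.

(c) The estimator uses $O(m)$ operations, where arithmetic, rounding, array access, and eigenvalue or root computations of fixed size have unit cost.

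The proof is in Appendix D. Parts (a) and (b) also hold with $\mathbb E_m$ in place of $\tilde{\mathbb E}_m$, which is the simpler choice for moderate $m$.

> **Algorithm 1.** *Input:* the correspondences and $\lambda$. *Output:* $\hat{\mathbf R},\hat{\mathbf t}$.
> 1. Compute $\hat\tau_0$ and $\hat{\mathbf Q}$ as in Section 5.1.
> 2. Select $\hat\theta_0$ as in Section 5.2.
> 3. Accumulate the cell sums and form (7).
> 4. Apply the single update (8).

## 7 Comparison with the CRB and with ML

Define
$$\mathbf g=\frac{\partial_\theta q_{\mathbf E}(\mathbf w^o)}{(\nabla q^\top\boldsymbol\Lambda\nabla q)^{1/2}(\mathbf w^o)}\in\mathbb R^5,\qquad\mathbf A=\mathbb E\,\mathbf g\mathbf g^\top,\qquad\mathbf V_{\rm CR}=\tau^o\mathbf A^{-1}.$$
Differentiating (1) gives $\partial_\theta q_{\mathbf E}=-(\partial_\theta\mathbf z^o)^\top\nabla_{\mathbf z}q$, so $\mathbf g$ is bounded. Lemma 1(b) gives $\mathbf A\succ0$. The matrix $\mathbf V_{\rm CR}$ is the limit of $m$ times the CRB when the scene points are treated as unknown constants [5]. For $\lambda=0$, it corresponds to the bound of [1] evaluated at the noise-free measurements.

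Call a scene *single-layered* if $\mathbf x$ is almost surely a measurable function of $\mathbf y^o$. The visible part of an opaque scene has this property.

**Theorem 4.** We have $\mathbf V\succeq\mathbf V_{\rm CR}$. Equality holds if and only if $\lambda=0$ and the scene is single-layered.

Now let $\lambda=0$. The signed distance from $\mathbf z$ to the epipolar line of $\mathbf y$ is
$$\rho(\mathbf w;\theta)=q_{\mathbf E}(\mathbf w)/\|\nabla_{\mathbf z}q_{\mathbf E}\|=\mathbf n_\theta(\mathbf y)^\top\mathbf z+c_\theta(\mathbf y).$$
Eliminating the depths by stationarity, as in [1], leaves the cost $\mathbb E_m\rho^2$. By ML we mean a consistent sequence of local minimizers of this cost. At the true pose, let $\mathbf d$ be a unit direction of the line, and define its turning rate $\mathbf b(\mathbf y)\in\mathbb R^5$ by $\partial_\theta\mathbf n=\mathbf d\mathbf b^\top$. Put $\mathbf B=\mathbb E\,\mathbf b\mathbf b^\top$.

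**Theorem 5.** Let $\lambda=0$, and let the support of $\mu$ avoid the baseline.

(a) ML is asymptotically normal with covariance
$$\mathbf V_{\rm ML}=\mathbf V_{\rm CR}+(\tau^o)^2\mathbf A^{-1}\mathbf B\mathbf A^{-1}.$$
For every such scene and every $\tau^o>0$, we have $\mathbf V_{\rm ML}\succeq\mathbf V$ and $\operatorname{tr}\mathbf V_{\rm ML}>\operatorname{tr}\mathbf V$.

(b) Suppose also that $\dim\mathcal K=1$, that $t_3^o\ne0$, and that the law of $\mathbf y$ is not carried by an algebraic curve. Then the estimator of [1] does not agree with ML up to $o_p(m^{-1/2})$. The trace of its asymptotic covariance strictly exceeds $\operatorname{tr}\mathbf V$.

Both theorems are proved in Appendix E. The condition $\dim\mathcal K=1$ is what the eigenvector initialization of [1] needs.

The argument in [1] breaks down where it equates the limits of the GN matrix and the Hessian. For the cost $\frac12\mathbb E_m\rho^2$, these limits are $\mathbf A+2\tau^o\mathbf B$ and $\mathbf A$. For a fixed scene, the relative gap between ML and the CRB is $O(\tau^o)$. This is compatible with the close agreement in the low-noise simulations of [1].

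## 8 Conclusion

We have found the semiparametric efficiency bound for camera motion with noise in both images and attained it in linear time. With one noisy image, the estimator is strictly better than ML, and it reaches the CRB on single-layered scenes without any smoothness of the depth map. The results are asymptotic. They assume Gaussian noise, correct matches and a known variance ratio, and we have not measured the gain at finite sample sizes.

## Appendix A: Proof of Theorem 1

Let $\mathbf e^o=\operatorname{vec}\mathbf E^o$, $\mathbf Y=\mathbf y^{oh}\mathbf y^{oh\top}$ and $\mathbf Z=\mathbf z^{oh}\mathbf z^{oh\top}$. Uniformly for bounded $\tau$,
$$\hat{\mathbf Q}(\tau)=\mathbf Q^o+(\tau^o-\tau)\mathbf S+\lambda(\tau^o-\tau)^2\,\mathbf I_0\otimes\mathbf I_0+O(\delta),$$
where $\mathbf Q^o=\mathbb E[\mathbf Y\otimes\mathbf Z]$ has kernel $\mathcal K$, and $\mathbf S=\mathbb E[\mathbf Y\otimes\mathbf I_0+\lambda\mathbf I_0\otimes\mathbf Z]\succeq0$.

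*Variance.* A matrix $\mathbf M$ in the kernels of both $\mathbf Q^o$ and $\mathbf S$ satisfies $\mathbf I_0\mathbf M\mathbf y^{oh}=0$ and $\mathbf z^{oh\top}\mathbf M\mathbf y^{oh}=0$ a.s. Hence $\mathbf M\mathbf y^{oh}=0$ a.s. If $\mathbf M\ne0$, the scene lies in a plane through the first center. Adding a plane through the second center contradicts Assumption 2(a). Thus $\mathbf Q^o+\mathbf S\succ0$, and $\mathbf e^{o\top}\mathbf S\mathbf e^o>0$.

It follows that $\hat{\mathbf Q}(\tau)\succ0$ for $0\le\tau<\tau^o-C\delta$, whereas $\mathbf e^{o\top}\hat{\mathbf Q}(\tau^o+C\delta)\mathbf e^o\le0$. So $\hat\tau_0-\tau^o=O(\delta)$, and $\boldsymbol\Delta=\hat{\mathbf Q}-\mathbf Q^o=O(\delta)$.

*A good candidate.* Let $n=\dim\mathcal K$. We have $\hat{\mathbf Q}\mathbf e^o=O(\delta)$, and the $(n+1)$-th smallest eigenvalue of $\hat{\mathbf Q}$ is bounded away from zero. So $\mathbf e^o$ is within $O(\delta)$ of $\operatorname{span}(\mathbf v_1,\dots,\mathbf v_n)$.

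If $n=2$, take $\mathbf M\in\mathcal K$ independent of $\mathbf E^o$. By Lemma 1(a),
$$\tfrac{d}{da}\det(\mathbf E^o+a\mathbf M)\big|_{a=0}=\mathbf t^{o\top}\mathbf M\mathbf R^{o\top}\mathbf t^o\ne0.$$
This root is simple, so the nearby plane $\operatorname{span}(\mathbf v_1,\mathbf v_2)$ contains a singular matrix within $O(\delta)$ of $\mathbf E^o$. For either value of $n$, some projected candidate $\mathbf e_1$ is therefore within $O(\delta)$ of $\mathbf e^o$, up to sign.

*Selection.* By Lemma 1(a), the form $\mathbf e^\top\mathbf Q^o\mathbf e$ vanishes on $\mathcal M$ only at $\pm\mathbf e^o$. By Lemma 1(b), it is positive definite on the tangent space there. Compactness gives $\mathbf e^\top\mathbf Q^o\mathbf e\ge c\operatorname{dist}(\mathbf e,\pm\mathbf e^o)^2$ on $\mathcal M$. With $a=\operatorname{dist}(\hat{\mathbf e},\pm\mathbf e^o)$, the selection rule yields
$$ca^2\le\mathbf e_1^\top\mathbf Q^o\mathbf e_1+\mathbf e_1^\top\boldsymbol\Delta\mathbf e_1-\hat{\mathbf e}^\top\boldsymbol\Delta\hat{\mathbf e}\le C\delta(\delta+a).$$
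Hence $a=O(\delta)$.

*Signs.* At the true pose and noise-free points, (2) gives
$$\mathbf t\times\mathbf z^h=(d_1/d_2)\,\mathbf t\times\mathbf R\mathbf y^h=d_1\,\mathbf z^h\times\mathbf R\mathbf y^h.$$
So $p_1$ and $p_2$ are nonnegative, and positive off the baseline. Their means are positive, since Assumption 2(a) prevents the whole scene from lying on the baseline. Changing to the other rotation negates $p_1$, and negating $\mathbf t$ negates $p_2$. The computed tests differ from these means by $O(\delta)$, so they select the correct pose. ∎

## Appendix B: Proof of Lemma 2

Every element of $\mathcal H$ is orthogonal to every $L_\nu$, by (4). For the converse we pass to entire functions.

### B.1 An approximation lemma

For a function $\psi$ on $\mathbb R^d$, put
$$u(\zeta)=(2\pi)^{-d/2}\int\psi(w)\exp\Big(-\tfrac12\sum_j(w_j-\zeta_j)^2\Big)dw,\qquad\zeta\in\mathbb C^d.$$
Bargmann's isometry [19] states that if $\psi\in L^2(\mathcal N(a,\mathbf I))$, then $u$ is entire and the squared norm of $\psi$ is $\pi^{-d}\int_{\mathbb C^d}|u|^2e^{-\|\zeta-a\|^2}$.

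Let $F$ be a law supported in $\{a\in\mathbb R^d:\|a\|\le a_0\}$. Integration in $a$ gives
$$\|\psi\|^2_{L^2(F*\mathcal N(0,\mathbf I))}=\|u\|_\gamma^2:=\int_{\mathbb C^d}|u|^2\gamma,\qquad\gamma(\zeta)=\pi^{-d}\int e^{-\|\zeta-a\|^2}dF(a). \tag{9}$$

**Lemma 3.** Let $p$ be a real polynomial of degree one or two. If $f$ is entire and $\|pf\|_\gamma<\infty$, there are polynomials $f_n$ with $\|p(f-f_n)\|_\gamma\to0$. They can be taken real if $f$ is real on $\mathbb R^d$.

*Proof. Step 1: $\|f\|_\gamma<\infty$.* This step is a form of the multiplier estimate of Newman and Shapiro [20]. In one variable, with weight $\pi^{-1}e^{-|\zeta|^2}$, the monomials are orthogonal and $\|\zeta^n\|^2=n!$. If $\|(\zeta-b)f\|$ is finite, so are $\|f\|$ and $\|\zeta f\|$. Comparing coefficients gives
$$\|(\zeta-b)f\|^2=\|f\|^2+\|f'-\bar bf\|^2\ge\|f\|^2\qquad(b\in\mathbb C).$$
After a real rotation, the leading coefficient of $p$ in $\zeta_1$ is a nonzero constant. Fix the other variables, factor $p$ in $\zeta_1$, and apply the inequality to each factor. The resulting constant does not depend on the roots or on the center $a$. Integrating over the other variables and over $a$ gives $\|f\|_\gamma\le C\|pf\|_\gamma$.

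*Step 2: dilation.* For $1<r\le2$ and $\|a\|\le a_0$,
$$\|r\zeta-a\|^2-\|\zeta-a\|^2\ge(r-1)(\|\zeta\|^2-a_0^2).$$
Hence $\gamma(r\zeta)\le Ce^{-(r-1)\|\zeta\|^2}\gamma(\zeta)$. Since $\deg p\le2$, we also have $|p(r\zeta)-p(\zeta)|\le C(r-1)(1+\|\zeta\|^2)$. Together these give, uniformly in $r$,
$$|p(r\zeta)|^2\gamma(r\zeta)\le C(|p(\zeta)|^2+1)\gamma(\zeta).$$
Let $f_r(\zeta)=f(\zeta/r)$. By Step 1 and dominated convergence, as $r\downarrow1$,
$$\|pf_r\|_\gamma^2=r^{2d}\int|p(r\zeta)|^2|f(\zeta)|^2\gamma(r\zeta)\to\|pf\|_\gamma^2.$$
Since also $pf_r\to pf$ pointwise, $\|p(f_r-f)\|_\gamma\to0$.

*Step 3: truncation.* For fixed $r>1$, we have $\gamma\ge ce^{-r\|\zeta\|^2}$ and $|p|^2\gamma\le Ce^{-\|\zeta\|^2/r}$. The first bound and Step 1 show that $f_r$ is square integrable against $e^{-\|\zeta\|^2/r}$. Monomials are orthogonal for this weight, so the Taylor polynomials of $f_r$ converge to it in that norm. By the second bound they also converge for the weight $|p|^2\gamma$. ∎

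By (4), the transforms of the functions $\mathcal Df$ are exactly the polynomial multiples of $q$, after rescaling the noisy coordinates to unit variance. It remains to show that unbiasedness makes $u$ divisible by $q$. Let $\psi$ be orthogonal to all $L_\nu$.

### B.2 Two noisy images

Let $\lambda>0$ and $d=4$. Taking point masses for $\nu$ shows that $u$ vanishes on $\pi_{\theta^o}(\mathcal U)$.

The polynomial $q$ is irreducible over $\mathbb C$. Indeed, it has degree at most one in each of $\mathbf y$ and $\mathbf z$. A nontrivial factorization would separate these two groups of variables and give $\mathbf E^o$ rank one.

Write $q=\alpha(\mathbf y)z_1+\beta(\mathbf y,z_2)$. By Lemma 1(c), after exchanging $z_1$ and $z_2$ if necessary, $\alpha\ne0$ at the image of some point of $\mathcal U$ off the baseline. Near that point, $\mathbf x\mapsto(\mathbf y^o,z_2^o)$ is continuous and injective, so its image is open in $\mathbb R^3$.

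The function $u(\mathbf y,-\beta/\alpha,z_2)$ is holomorphic on the connected set $\{\alpha\ne0\}\subset\mathbb C^3$. It vanishes on a real open set, hence identically. Thus $u/q$ is holomorphic wherever $\alpha\ne0$ or $q\ne0$. By irreducibility, the remaining set $\{\alpha=\beta=0\}$ has complex codimension at least two. Riemann's second extension theorem shows that $u/q$ is entire. Lemma 3 and (9) give $\psi\in\mathcal H$.

### B.3 One noisy image

Let $\lambda=0$. Subtracting $\Pi\psi$, we may assume $\psi\perp\mathcal H$, and we must show that $\psi=0$. For almost every $\mathbf y$, let $u_{\mathbf y}$ be the transform of $\psi(\mathbf y,\cdot)$, with $d=2$.

For rational $c$ close to 1, take $\nu$ to be the law of $c\mathbf x$, where $\mathbf x\sim\mu$ is conditioned on an arbitrary set of positive measure. Scaling preserves $\mathbf y$, so $\nu\in\mathcal S$. Since the conditioning set is arbitrary, $u_{\mathbf y}(\mathbf z^o(c\mathbf x))=0$ for $\mu$-almost every $\mathbf x$ and all such $c$.

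By Assumption 2(b) and Lemma 1(c), these zeros are distinct and accumulate on the epipolar line. So $u_{\mathbf y}$ vanishes on the whole complex line and is divisible by the affine function $q(\mathbf y,\cdot)$. Apply Lemma 3 with $F$ the conditional law of $\mathbf z^o$ given $\mathbf y$. It shows that $\psi(\mathbf y,\cdot)$ lies in the closed span of the functions $\mathcal D\mathbf z^\alpha$ in $L^2(P(\cdot\mid\mathbf y))$.

On the other hand, $\mathcal D(\mathbf y^\beta\mathbf z^\alpha)=\mathbf y^\beta\mathcal D\mathbf z^\alpha$. So $\mathbb E[\psi\,\mathcal D\mathbf z^\alpha\mid\mathbf y]$ integrates to zero against every polynomial in the bounded variable $\mathbf y$, and it vanishes a.s. Thus $\psi(\mathbf y,\cdot)$ is also orthogonal to that span, and $\psi=0$. ∎

## Appendix C: Proof of Theorem 2

*Scores.* Along (5), the Gaussian centers and their derivatives stay bounded. The likelihood ratio with respect to $P$ and its $\varepsilon$-derivative are therefore bounded by $C\exp(C\|\mathbf w\|+C\varepsilon\|\mathbf w\|^2)$. For $\lambda=0$, this follows by conditioning on $\mathbf y$. The bound lies in $L^2(P)$ for small $\varepsilon$, so the ratio is differentiable in $L^2(P)$. Hence the path is differentiable in quadratic mean, with score $\mathbf h^\top\mathbf s+c(L_\nu-1)$. These scores form a convex cone $\mathcal T$.

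Normalized ruled quadrics form a compact set, so Assumption 2(a) persists for small $\varepsilon$. By Theorem 1, the pose is identified along the paths.

*Positive definiteness.* Differentiating $\mathbb E_{P_{\eta,\mu}}\mathcal D_\eta f=0$ in the direction $\mathbf h$ gives the first equality in
$$\mathbb E[\partial_{\mathbf h}\mathcal D_\eta f]=-\mathbb E[(\mathcal Df)\,\mathbf h^\top\mathbf s]=\mathbb E\big[(q_{\dot{\mathbf E}}\bar f-h_\tau\nabla q^\top\boldsymbol\Lambda\nabla\bar f)(\mathbf w^o)\big]. \tag{10}$$
For the second, note that under $P_{\eta,\mu}$ the conditional mean of $\mathcal Df$ given $\mathbf x$ is $e^{(\tau-\tau^o)\Delta_\Lambda/2}(q\bar f)$ evaluated at $\pi_\theta(\mathbf x)$. Differentiate this, using $q(\mathbf w^o)=0$, $\Delta_\Lambda q=0$ and $\nabla q^\top\dot\pi=-q_{\dot{\mathbf E}}$.

If $\mathbf h^\top\mathbf J\mathbf h=0$, then (10) vanishes for every $f$. Choosing $\bar f=q$ gives $h_\tau=0$ by Lemma 1(c). Choosing $\bar f=q_{\dot{\mathbf E}}$ then gives $\dot{\mathbf E}\in\mathcal K$, so $\mathbf h=0$ by Lemma 1(b).

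*The bound.* By Lemma 2, $\mathcal H^\perp$ is the closed span of the $L_\nu$. The components of $\mathbf s-\Pi\mathbf s$ lie in $\mathcal H^\perp$ and have mean zero, so they lie in the closed span of the $L_\nu-1$. Thus the components of $\boldsymbol\varphi$ lie in the closed span of $\mathcal T$. Moreover,
$$\mathbb E\big[\boldsymbol\varphi\,(\mathbf h^\top\mathbf s+c(L_\nu-1))\big]=\mathbf h.$$
Now apply (F1) and (F2) with the influence function $\mathbf G\boldsymbol\varphi_\theta$. The MSE bound for regular estimators follows from (F1) and Fatou's lemma. ∎

## Appendix D: Proof of Theorem 3

*Step 1: population weights.* Put $\boldsymbol\psi=\boldsymbol\psi_{\eta^o}$ and
$$\boldsymbol\Gamma=\mathbb E\,\partial_\eta\boldsymbol\psi_\eta|_{\eta^o},\qquad\boldsymbol\Omega=\mathbb E\boldsymbol\psi\boldsymbol\psi^\top,\qquad\mathbf W=(\boldsymbol\Omega+\kappa\mathbf I)^{-1},\qquad\mathbf J_k=\boldsymbol\Gamma^\top\mathbf W\boldsymbol\Gamma.$$
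By (10), $\boldsymbol\Gamma=-\mathbb E[\boldsymbol\psi(\Pi\mathbf s)^\top]$. So $\mathbf s_k=-\boldsymbol\Gamma^\top\mathbf W\boldsymbol\psi$ is the ridge regression of $\Pi\mathbf s$ on $\boldsymbol\psi$. For every coefficient matrix $\mathbf C$,
$$\mathbb E\|\Pi\mathbf s-\mathbf s_k\|^2\le\mathbb E\|\Pi\mathbf s+\mathbf C^\top\boldsymbol\psi\|^2+\kappa\|\mathbf C\|_F^2. \tag{11}$$
By the definition of $\mathcal H$, a fixed $\mathbf C$, padded with zero rows as $k$ grows, makes the first term arbitrarily small. Hence $\mathbf s_k\to\Pi\mathbf s$ in $L^2(P)$, and $\mathbf J_k=\mathbb E[\mathbf s_k(\Pi\mathbf s)^\top]\to\mathbf J$. With $\mathbf K=\mathbf J_k^{-1}\boldsymbol\Gamma^\top\mathbf W$, we obtain
$$\mathbf K\boldsymbol\Gamma=\mathbf I,\qquad\boldsymbol\varphi_k:=-\mathbf K\boldsymbol\psi\to\boldsymbol\varphi\quad\text{in }L^2(P). \tag{12}$$

*Step 2: sample moments.* There are $m^{o(1)}$ indices with $|\alpha|\le2k+4$. For all of them, (6) gives $\mathbb E|\mathbf w^\alpha|^{12}\le e^{O(k\log k)}=m^{o(1)}$. The Marcinkiewicz–Zygmund inequality bounds the twelfth moment of $\mathbb E_m\mathbf w^\alpha-\mathbb E\mathbf w^\alpha$ by $m^{-6+o(1)}$.

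Let $\mathcal E$ be the event that all these deviations are at most $m^{-2/5}$ and that all $\|\mathbf w_i\|_\infty\le\log m$. Markov's inequality and Gaussian tails give
$$\Pr(\mathcal E^c)\le m^{-6/5+o(1)}=o(1/m).$$
On $\mathcal E$, Taylor's theorem and (6) give
$$|\tilde{\mathbb E}_m\mathbf w^\alpha-\mathbb E_m\mathbf w^\alpha|\le Ck^3(1+\log m)^{2k+4}m^{-3/5}=m^{-3/5+o(1)}.$$

*Step 3: the update.* The estimate (8) does not depend on the basis $\mathbf T$, so choose that basis smoothly near $\mathbf t^o$. Near $\eta^o$, the coefficients of $\boldsymbol\psi_\eta$ and their first two derivatives are $O(k^2)$. The matrices $\boldsymbol\Gamma,\boldsymbol\Omega,\mathbf W,\mathbf K$ have norm at most $m^{o(1)}$, since $\|\mathbf W\|\le1/\kappa$ and $\mathbf J_k^{-1}$ is bounded.

On $\mathcal E$, Theorem 1 gives $\hat\eta_0=\eta^o\oplus\mathbf u$ with $\|\mathbf u\|\le Cm^{-2/5}$. So $\hat{\boldsymbol\Gamma}$, $\hat{\mathbf W}$ and $(\hat{\boldsymbol\Gamma}^\top\hat{\mathbf W}\hat{\boldsymbol\Gamma})^{-1}\hat{\boldsymbol\Gamma}^\top\hat{\mathbf W}$ exist and are within $m^{-2/5+o(1)}$ of $\boldsymbol\Gamma$, $\mathbf W$ and $\mathbf K$. Also,
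$$\hat{\mathbf r}=\mathbb E_m\boldsymbol\psi+\boldsymbol\Gamma\mathbf u+O(m^{-3/5+o(1)}),\qquad\|\hat{\mathbf r}\|\le m^{-2/5+o(1)}.$$
Two successive $\oplus$ increments add, up to a quadratic error. Using $\mathbf K\boldsymbol\Gamma=\mathbf I$, we conclude that, uniformly on $\mathcal E$,
$$\hat\chi-\chi^o=\mathbf G(\mathbb E_m\boldsymbol\varphi_k)_\theta+O(m^{-3/5+o(1)}). \tag{13}$$

*Part (a).* Both $\boldsymbol\varphi_k$ and $\boldsymbol\varphi$ have mean zero, so (12) gives $m\,\mathbb E\|\mathbb E_m(\boldsymbol\varphi_k-\boldsymbol\varphi)\|^2\to0$. The pose error is bounded, so $\mathcal E^c$ contributes $o(1/m)$ to the MSE. The variables $m\|\mathbb E_m\boldsymbol\varphi\|^2$ converge in law to a limit with the same mean. They are thus uniformly integrable, and their contribution on $\mathcal E^c$ also vanishes. Now (13) proves the expansion. The central limit theorem and (F3) give the remaining claims.

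*Part (b).* Let $\mu_m$ be the empirical law of the points, and take all population moments under $P_{\eta^o,\mu_m}$. Each fixed moment converges to its value under $P$.

In Appendix A, $\mathbf Q^o\mathbf e^o=0$ remains exact. The lower bounds used there persist for large $m$, with $n$ still the dimension of $\mathcal K$ for $\mu$. For the quadratic growth bound, this follows by writing $\mathbf e^\top\mathbf Q^o\mathbf e=(\mathbf e\mp\mathbf e^o)^\top\mathbf Q^o(\mathbf e\mp\mathbf e^o)$. So Theorem 1 holds with constants independent of $m$.

For a fixed $\mathbf C$ as in (11), completing the square gives
$$\mathbf J_k\succeq\mathbf C^\top\boldsymbol\Gamma+\boldsymbol\Gamma^\top\mathbf C-\mathbf C^\top(\boldsymbol\Omega+\kappa\mathbf I)\mathbf C.$$
The right side tends to $\mathbf J-\operatorname{Cov}_P(\Pi\mathbf s+\mathbf C^\top\boldsymbol\psi)$. Hence $\mathbf J_k\succeq\mathbf J-o(1)\mathbf I$.

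Steps 2 and 3 need only independent observations, so (13) still holds. Each $\boldsymbol\psi(\mathbf w_i)$ has mean zero by (4), and
$$m\operatorname{Cov}(\mathbb E_m\boldsymbol\varphi_k)=\mathbf K\boldsymbol\Omega\mathbf K^\top\preceq\mathbf J_k^{-1}\preceq\mathbf J^{-1}+o(1)\mathbf I.$$
This proves (b).

*Part (c).* The initial estimate and the cell sums cost $O(m)$. There are $m^{4/5+o(1)}$ cells, and converting their sums into all the required moments costs $m^{4/5+o(1)}$. The remaining algebra costs $m^{o(1)}$. ∎

## Appendix E: Proofs of Theorems 4 and 5

We write $\tau$ for $\tau^o$.

### E.1 Proof of Theorem 4

Let $\xi=\nabla q^\top\boldsymbol\epsilon/(\nabla q^\top\boldsymbol\Lambda\nabla q)^{1/2}$, with gradients taken at $\mathbf w^o$. This variable is $\mathcal N(0,\tau)$ and independent of $\mathbf x$. Put $\tilde{\mathbf s}=-\mathbb E[\mathbf g\xi\mid\mathbf w]/\tau$.

Integration by parts and (4) give $\mathbb E[\boldsymbol\epsilon\,\mathcal Df\mid\mathbf x]=\tau\bar f\boldsymbol\Lambda\nabla q$. Comparison with (10) shows that $\Pi\tilde{\mathbf s}=\Pi\mathbf s_\theta$. Since $\mathbf V^{-1}$ is a Schur complement in $\mathbf J$,
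$$\mathbf V^{-1}\preceq\mathbf J_{\theta\theta}\preceq\mathbb E\,\tilde{\mathbf s}\tilde{\mathbf s}^\top\preceq\mathbf A/\tau.$$

Let $\lambda>0$. Equality would make $\mathbf g\xi$ a function of $\mathbf w$ alone. The law of $(\mathbf x,\mathbf w)$ is equivalent to the product of $\mu$ and Lebesgue measure, and $\mathbf g\xi$ is affine in $\mathbf w$ for fixed $\mathbf x$. Its slope $\mathbf g\nabla q^\top/(\nabla q^\top\boldsymbol\Lambda\nabla q)^{1/2}$ would therefore be a.s. constant. Then $\mathbf A$ would have rank at most one, a contradiction.

Let $\lambda=0$, and put $\ell=\mathbf d^\top\mathbf z$ and $\ell^o=\mathbf d^\top\mathbf z^o$. At the true pose, $\rho=\xi$ is independent of $(\mathbf x,\ell)$, whatever the scene. With $\mathbf a(\mathbf y)=\partial_\theta c_\theta$,
$$\partial_\theta\rho=\mathbf a+\mathbf b\ell,\qquad\mathbf g=\mathbf a+\mathbf b\ell^o. \tag{14}$$
Rotating the second camera about its optical axis turns every epipolar line, so $\mathbf b$ never vanishes.

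Let $\bar{\mathbf g}=\mathbb E[\mathbf g\mid\mathbf y,\ell]$, which is bounded, and $\bar{\mathbf A}=\mathbb E\,\bar{\mathbf g}\bar{\mathbf g}^\top$. Then $\tilde{\mathbf s}=-\rho\bar{\mathbf g}/\tau$ has mean zero under every $P_{\eta^o,\nu}$. By Lemma 2, it equals $\Pi\mathbf s_\theta$. It is odd in $\rho$, whereas the score for $\tau$ is even in $\rho$. So $\mathbf J$ is block diagonal, and
$$\mathbf V=\tau\bar{\mathbf A}^{-1},\qquad\boldsymbol\varphi_\theta=-\bar{\mathbf A}^{-1}\rho\bar{\mathbf g},\qquad\mathbf A-\bar{\mathbf A}=\mathbb E[\operatorname{Var}(\ell^o\mid\mathbf y,\ell)\,\mathbf b\mathbf b^\top]. \tag{15}$$

The Gaussian likelihood is positive, so the law of $\ell^o$ given $(\mathbf y,\ell)$ is equivalent to its law given $\mathbf y$. Thus $\bar{\mathbf A}=\mathbf A$ if and only if $\ell^o$ is a function of $\mathbf y$. By Lemma 1(c), this says that the scene is single-layered. ∎

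### E.2 Proof of Theorem 5(a)

Since the support avoids the baseline, $\rho$ is smooth near $\theta^o$, with derivatives bounded by $C(1+\|\mathbf z\|)$. By (14), $\rho\,\partial_\theta\rho$ has mean zero and covariance $\tau(\mathbf A+\tau\mathbf B)$. Differentiating $\|\mathbf n\|^2=1$ twice gives
$$\mathbb E[\rho\,\partial_\theta^2\rho\mid\mathbf x]=\tau\sum_jn_j\,\partial_\theta^2n_j=-\tau\mathbf b\mathbf b^\top.$$
So the Hessian of $\frac12\mathbb E\rho^2$ at the truth is $(\mathbf A+\tau\mathbf B)-\tau\mathbf B=\mathbf A\succ0$. The sample Hessian converges uniformly near $\theta^o$. Hence consistent local minimizers exist, and a Taylor expansion gives their influence function
$$\boldsymbol\varphi_{\rm ML}=-\mathbf A^{-1}\rho\,(\mathbf a+\mathbf b\ell).$$
This proves the formula for $\mathbf V_{\rm ML}$.

Next, $\mathbb E[(\mathbf a+\mathbf b\ell)\bar{\mathbf g}^\top]=\mathbb E[(\mathbf a+\mathbf b\ell)\mathbf g^\top]=\mathbf A$. By (15), $\mathbb E\,\boldsymbol\varphi_{\rm ML}\boldsymbol\varphi_\theta^\top=\mathbf V$, and so
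$$\mathbf V_{\rm ML}-\mathbf V=\operatorname{Cov}(\boldsymbol\varphi_{\rm ML}-\boldsymbol\varphi_\theta).$$
Given $\mathbf y$, the vector $\mathbf a+\mathbf b\ell$ is unbounded, while $\bar{\mathbf g}$ is bounded. This covariance is therefore nonzero. ∎

### E.3 Proof of Theorem 5(b)

*The influence function.* The initial estimate of [1] is the smallest eigenvector of $\hat{\mathbf Q}$, projected onto $\mathcal M$. When $\dim\mathcal K=1$, the eigenvalues that define $\hat\tau_0$ and this eigenvector are simple in the limit. The estimate is then a smooth function of finitely many sample moments. Its influence function $\boldsymbol\varphi_0$ is thus a polynomial in $\mathbf w$.

The GN residual of [1] is $\rho\mathbf n$, with Jacobian $\mathbf n(\partial_\theta\rho)^\top+\rho\,\mathbf d\mathbf b^\top$. Its normal matrix, divided by $m$, tends to $\mathbf H=\mathbf A+2\tau\mathbf B$. Expanding the gradient of the cost, whose Hessian tends to $\mathbf A$, gives
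$$\boldsymbol\varphi_{\rm GN}=\mathbf H^{-1}(\mathbf A\boldsymbol\varphi_{\rm ML}+2\tau\mathbf B\boldsymbol\varphi_0). \tag{16}$$
A smooth change of chart alters the step only by $O_p(1/m)$.

*It differs from that of ML.* Otherwise $\mathbf B\boldsymbol\varphi_{\rm ML}=\mathbf B\boldsymbol\varphi_0$. Since $\mathbf B\ne0$, there would be a nonzero pose direction, denoted by a dot, for which $\rho\dot\rho$ is a.s. a polynomial. With $N(\mathbf y)=\|\nabla_{\mathbf z}q\|^2$,
$$\rho\dot\rho=\frac{q\,(2N\dot q-q\dot N)}{2N^2}.$$
The assumption on $\mathbf y$ turns almost sure polynomial identities into exact ones. The irreducible polynomial $q$ depends on $\mathbf z$, so it is coprime to $N$. Hence $N^2$ divides $2N\dot q-q\dot N$, which has degree at most three in $\mathbf y$.

But $N$ has degree two. Indeed, if the upper left $2\times2$ block of $\mathbf E^o$ vanished, then $\mathbf t^{o\top}\mathbf E^o=0$ and $t_3^o\ne0$ would give $\operatorname{rank}\mathbf E^o\le1$. Therefore $\rho\dot\rho=0$, which contradicts $\tau(\mathbf A+\tau\mathbf B)\succ0$.

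*It is not efficient.* The initial estimate returns the exact pose from the population moments along every path (5). Differentiating shows that $\boldsymbol\varphi_0-\boldsymbol\varphi_\theta$ is orthogonal to $\mathcal T$, and hence to $\boldsymbol\varphi_\theta$. By (16) and E.2,
$$\operatorname{Cov}\boldsymbol\varphi_{\rm GN}-\mathbf V=\operatorname{Cov}(\boldsymbol\varphi_{\rm GN}-\boldsymbol\varphi_\theta).$$

Suppose that this vanishes. By (15) and (16), $\bar{\mathbf g}$ is then a bounded polynomial in $\ell$ for almost every $\mathbf y$, so it does not depend on $\ell$. The operator
$$(\partial_{z_2}q)\partial_{z_1}-(\partial_{z_1}q)\partial_{z_2}=\sqrt N\,\partial_\ell$$
therefore annihilates $\boldsymbol\varphi_{\rm GN}$, where $\mathbf d$ is oriented to make this identity hold. The operator preserves polynomials and sends $\rho\,\partial_\theta\rho$ to $q\mathbf b$. By (16), $q\mathbf b$ is a polynomial.

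Each component of $\mathbf b$ has the form $\pm\det(\nabla_{\mathbf z}q,\nabla_{\mathbf z}\dot q)/N$, with numerator of degree at most two. The same divisibility argument shows that $\mathbf b$ is constant as a rational function of $\mathbf y$.

Finally, move $\mathbf t$ with $\mathbf R$ fixed. The epipole in the second image, which is finite because $t_3^o\ne0$, moves with nonzero velocity. The epipolar line joins it to the fixed image of $\mathbf R\mathbf y^h$. The turning rate of this line is unbounded as that image approaches the epipole transversally to the velocity. So $\mathbf b$ is not constant, a contradiction. ∎
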